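# Zero Dynamics Policies on Nearly Maximal Domains for a Class of Analytic Underactuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero dynamics policy (ZDP) maps the unactuated coordinates of a system to its actuated coordinates, so that its graph is controlled invariant and carries stable dynamics. Compton et al. proved that ZDPs exist near the origin and left larger domains open. The domain of any ZDP lies in the projection $\mathcal R$ of the null-controllable set onto the unactuated coordinates. We prove that, for every probability density and every $\varepsilon>0$, some smooth ZDP covers $\mathcal R$ up to probability $\varepsilon$, with an output of full relative degree along its entire graph. The result holds for real analytic systems with controllable linearization and at least four unactuated coordinates, whose unactuated dynamics depend on the actuated states only through positions and velocities, under two nondegeneracy conditions. A cart carrying two or more poles of different lengths is an example. Under the same hypotheses, $\varepsilon$ cannot in general be zero. We also show, without the structural assumptions, that a stabilizing ZDP exists locally exactly when the linearization is stabilizable.

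## I. Introduction

Driving an output to zero stabilizes an underactuated system only if the motion that remains, the zero dynamics, is stable [1]. It is therefore natural to design the output with that motion in mind. Near an equilibrium this can be done by placing the zeros of the linearization; see, e.g., [2]. Farther away, one must find a large controlled invariant manifold that is a graph over the unactuated coordinates and has stable dynamics. The decoupling matrix must also stay invertible along it.

Such manifolds underlie hybrid zero dynamics for walking [3]. Da and Grizzle [4] obtain them from optimized trajectories, provided the trajectories are parametrized by the reduced state. Compton, Jimenez Rodriguez, Csomay-Shanklin, Yue and Ames [5] called the resulting maps *zero dynamics policies*. They proved local existence for single-input systems with controllable linearization, under a structural assumption [5, Theorem 2], and posed existence on a larger domain as future work. The hybrid extension [6] learns such a manifold and proves stability when one is found.

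For ordinary feedback, it is known that obstructions to smooth global stabilization [7] can sometimes be avoided by discarding a null set, as in Rifford's theorem for driftless systems [8]. Those results do not apply to ZDPs when the actuated velocity enters the unactuated dynamics. The policy must then solve a partial differential equation, and a determinant involving its derivative must keep one sign.

This paper shows that ZDP domains can nevertheless exhaust, in measure, the projection of the null-controllable set. We assume the structural condition of [5], analyticity, controllable linearization, at least four unactuated coordinates, and nondegenerate velocity coupling (Theorem 2). Any number of inputs is allowed, and the given coordinates are retained. We also characterize local existence (Theorem 1), and show that a loss of positive measure can be unavoidable (Proposition 1).

The proof compresses most of the unactuated space toward finitely many points and connects these to the origin. Compressing cells before transporting them is an idea used for neural ODEs in [9], composition of funnels goes back to [10], and Coron [11] builds feedback from trajectories in general position. The work here is to compress without losing relative degree.

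## II. Preliminaries

Consider a system in the actuation decomposition of [5], with $m$ inputs:

$$\dot\eta_i=\eta_{i+1}\quad(i<\gamma),\qquad \dot\eta_\gamma=u,\qquad \dot z=\omega(\eta,z).\tag{1}$$

Here $\eta_i,u\in\mathbb R^m$, $z\in Z=\mathbb R^{n_z}$, and $\omega$ is smooth ($C^\infty$) with $\omega(0,0)=0$. Subscripted variables denote partial derivatives. Put

$$A=\omega_z(0,0),\qquad B_i=\omega_{\eta_i}(0,0),\qquad \bar B=\sum_{i=1}^\gamma A^{i-1}B_i .$$

**Definition 1.** A *ZDP with domain* $U$ is a smooth map $\psi=(\psi_1,\dots,\psi_\gamma)$ on an open set $U\ni0$, with $\psi(0)=0$, whose zero dynamics $X(z)=\omega(\psi(z),z)$ satisfy the following.

1. $\psi_{i+1}=D\psi_i\,X$ for $i<\gamma$, so that the graph of $\psi$ is controlled invariant.
2. $DX(0)$ is Hurwitz, and every solution of $\dot z=X(z)$ starting in $U$ stays in $U$ and tends to $0$.

The ZDP is *stabilizing* if some smooth feedback, defined near the graph, leaves the graph invariant and makes the origin of (1) locally exponentially stable. The closed-loop region of attraction is then an open set containing the whole graph.

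The following is the structural assumption of [5], which is automatic when $\gamma=2$.

**Assumption 1.** We have $\gamma\ge2$ and $\omega=\omega(q,v,z)$, where $q=\eta_1$ and $v=\eta_2$.

Under Assumption 1, call a ZDP *regular* if

$$\Delta=\det(I-D\psi_1\,\omega_v)$$

is nonzero on its graph. To interpret this, differentiate the output $y=q-\psi_1(z)$. We have $\dot y=v-D\psi_1\omega$, and the input first appears in $y^{(\gamma)}$, with coefficient $I-D\psi_1\omega_v$. Thus regularity means vector relative degree $(\gamma,\dots,\gamma)$. In that case $(y,\dots,y^{(\gamma-1)},z)$ are coordinates near the graph, which is the zeroing manifold. Input-output linearization with Hurwitz error dynamics shows that a regular ZDP is stabilizing.

Under Assumption 1 it suffices to work with $\zeta=(q,v,z)$ and

$$\dot q=v,\qquad\dot v=u,\qquad\dot z=\omega(q,v,z),\tag{2}$$

since $\psi_3,\dots,\psi_\gamma$ are then obtained by differentiation. Let $\mathcal N$ be the set of states from which some input drives (2) to the origin asymptotically. Let $\mathcal R$ be its projection to $Z$. **The domain of every ZDP is contained in $\mathcal R$.**

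If the linearization is controllable, all states near the origin can be steered to it and reached from it. In that case $\mathcal N$ and $\mathcal R$ are open, and states in $\mathcal N$ can be steered to $0$ in finite time.

**Assumption 2.**

(i) $\omega$ is real analytic, $n_z\ge4$, and the linearization of (1) at the origin is controllable.

(ii) $B_2e_0$ and $\bar Be_0$ are linearly independent for some $e_0\in\mathbb R^m$.

(iii) The closed set

$$\Sigma=\{\omega=0\}\cup\{\omega=\omega_vv\}\cup\{\operatorname{im}\omega_v\subset\mathbb R\omega\}$$

is covered by countably many submanifolds of codimension at least two.

For a single input, $\Sigma$ is the set where $\omega$ and $\omega_v$ are linearly dependent.

We use Heymann's lemma [12]: if $(A,\bar B)$ is controllable and $\bar Be_0\ne0$, then $(A+\bar BK,\bar Be_0)$ is controllable for some $K$. We also use *general position* [13]: if a smooth map $G(\theta,t)$ is a submersion in $\theta$, then for almost every $\theta$ the map $G(\theta,\cdot)$ misses a given submanifold of codimension greater than $\dim t$. Lebesgue measure is written $|\cdot|$, and $\mathbb B(x,r)$ is an open ball.

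## III. Existence of Zero Dynamics Policies

### A. Local Existence

We begin at the origin, where neither assumption is needed.

**Theorem 1.** *System (1) has a stabilizing ZDP if and only if its linearization at the origin is stabilizable. Under Assumption 1, the ZDP can then be chosen regular, with $\psi_1$ linear.*

*Proof.* Necessity is immediate. For sufficiency, set $C_\gamma=0$ and $C_{i-1}=B_i+AC_i$ for $i=\gamma,\dots,2$. In the linearization, the variable $w=z-\sum_{i<\gamma}C_i\eta_i$ obeys

$$\dot w=Aw+\bar B\eta_1.$$

By the Hautus test, the linearization is stabilizable, or controllable, exactly when $(A,\bar B)$ is. Choose $K$ so that $A_K=A+\bar BK$ is Hurwitz and

$$\Lambda=I+\sum_{i<\gamma}C_iKA_K^{i-1}$$

is invertible. This is possible because the first condition is open and $\det\Lambda$ is a polynomial equal to $1$ at $K=0$.

The linear output $\eta_1-Kw$ has relative degree $(\gamma,\dots,\gamma)$. On its zeroing subspace $E$ we have $\eta_i=KA_K^{i-1}w$, $z=\Lambda w$ and $\dot w=A_Kw$. In particular, $E$ is a graph over $z$.

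Choose a linear feedback that makes the output dynamics autonomous with all eigenvalues in the open *right* half-plane, and apply it to (1). The origin is hyperbolic with stable subspace $E$. Its local stable manifold is therefore the graph of a ZDP $\psi$, after restriction to a small Lyapunov sublevel set.

A second linear feedback makes the output dynamics of the linearization Hurwitz and also preserves $E$. The input that keeps a graph invariant is unique. Hence this second feedback is the linearization of $D\psi_\gamma X(z)+L(\eta-\psi(z))$ for some matrix $L$, and $\psi$ is stabilizing.

Under Assumption 1, $\Lambda=I+B_2K$. Take instead $\psi_1=Pz$ with $P=K\Lambda^{-1}$. Since $I-PB_2=(I+KB_2)^{-1}$ is invertible, the equation $\psi_2=P\omega(Pz,\psi_2,z)$ has a smooth solution near $0$. This gives a regular ZDP with $DX(0)=\Lambda A_K\Lambda^{-1}$. ∎

For the rest of this section, Assumptions 1 and 2 hold and $d=n_z-1\ge3$. Fix a regular local ZDP $\psi^0$, and let $\sigma$ be the sign of its determinant $\Delta$.

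### B. Patches and Channels

A *patch* is a smooth pair $(\psi_1,\psi_2)$ on an open subset of $Z$ such that

$$\psi_2=D\psi_1\,\omega(\psi_1,\psi_2,z),\qquad \sigma\Delta>0.\tag{3}$$

The orbits of its vector field $X=\omega(\psi_1,\psi_2,z)$ lift to trajectories of (2). We will use two elementary facts.

- Patches defined near two compact sets, and agreeing near their intersection, glue to a patch near their union.
- If a patch agrees with $\psi^0$ near $0$, the points whose orbits stay in the patch and tend to $0$ form an open set. This set is the domain of a regular ZDP.

The first lemma describes the derivatives available to a patch.

**Lemma 1.** *For $\zeta\notin\Sigma$, the set*

$$\mathcal P(\zeta)=\{P\in\mathbb R^{m\times n_z}:\ P\omega=v,\ \ \sigma\det(I-P\omega_v)>0\}$$

*is nonempty and connected.*

*Proof.* The subspace $E=\{e:\omega_ve\in\mathbb R\omega\}$ is proper. As $P$ ranges over the solutions of $P\omega=v$, the matrix $M=I-P\omega_v$ ranges over all matrices satisfying $Me=e-\alpha v$ whenever $\omega_ve=\alpha\omega$. This prescribed map on $E$ is injective, because $\omega\ne\omega_vv$. In suitable bases,

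$$M=\begin{pmatrix}I&M_1\\0&M_2\end{pmatrix},$$

with $M_1,M_2$ free and $M_2$ of positive size. Each sign of $\det M$ thus defines a nonempty connected set, and so does its preimage under the affine surjection $P\mapsto M$. ∎

Next fix a *reference patch* $(\bar q,\bar v)$ with $X\ne0$, and a vector $e\in\mathbb R^m$. Consider motions with $q=\bar q(z)+e\xi$, where $\xi$ is scalar. For small $\xi,\dot\xi$, the equation

$$v-D\bar q\,\omega(\bar q+e\xi,v,z)=e\dot\xi$$

determines $v$ near $\bar v$, and hence determines $\dot z=\Omega(z,\xi,\dot\xi)$.

Choose flow coordinates $z=(\tau,x)\in\mathbb R\times\mathbb R^d$, in which $X=\partial_\tau$. The component $\Omega^\tau$ is near $1$, so we can use $\tau$ as time. With primes denoting $\tau$-derivatives,

$$x'=F(\tau,x,\xi,\xi'),\qquad F(\tau,x,0,0)=0.\tag{4}$$

Put $a=F_\xi$ and $b=F_{\xi'}$ at $\xi=\xi'=0$, and $c=a-b'$. Along a line $x=x_0$, equation (4) has the *linear model*

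$$x'=a\xi+b\xi',\qquad\text{equivalently}\qquad w'=c\,\xi,\quad w=x-b\xi .\tag{5}$$

**Lemma 2.** *Near almost every point of $\mathcal R$ there are a reference patch with graph in $\mathcal N\setminus\Sigma$ and a vector $e$ such that*

$$b,c\ \text{are linearly independent},\qquad \det[c,c',\dots,c^{(d-1)}]\ne0.\tag{6}$$

*Proof.* At $\xi=\dot\xi=0$, put $\mathbf b=\Omega_{\dot\xi}$ and $\mathbf c=\Omega_\xi-\operatorname{ad}_X\mathbf b$, where $\operatorname{ad}_XY=DY\,X-DX\,Y$. In flow coordinates, $\operatorname{ad}_X=\partial_\tau$, and $b,c$ are the $x$-components of $\mathbf b,\mathbf c$. We therefore need each of the lists

$$(X,\mathbf b,\mathbf c),\qquad(X,\mathbf c,\operatorname{ad}_X\mathbf c,\dots,\operatorname{ad}_X^{d-1}\mathbf c)\tag{7}$$

to be linearly independent.

We first achieve this at one point, disregarding the sign of $\Delta$. Choose $K$ so that $\Lambda=I+B_2K$ and $A_K$ are invertible, $(A_K,\bar Be_0)$ is controllable, and $B_2e_0,\Lambda\bar Be_0$ are independent. Each condition excludes only a proper algebraic set, as one sees from $K=0$, pole placement, and Heymann's lemma.

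Take $\bar q=Pz$ with $P=K\Lambda^{-1}$, and $e=(I-PB_2)e_0$. The relation $q=Pz+e\xi$ is then equivalent to $q=K(z-B_2q)+e_0\xi$. With $A_0=\Lambda A_K\Lambda^{-1}$, the linearization at the origin reads

$$\dot z=A_0(z-B_2e_0\xi)+\Lambda\bar Be_0\,\xi+B_2e_0\,\dot\xi .$$

Hence

$$X=A_0z+O(|z|^2),\qquad\mathbf b(0)=B_2e_0,\qquad\operatorname{ad}_X^k\mathbf c(0)=(-A_0)^k\Lambda\bar Be_0 .$$

Both lists (7) are thus independent at small nonzero $z$ along a generic ray. The corresponding state is outside $\Sigma$. Indeed, $X$ and $\mathbf b\in\operatorname{im}\omega_v$ are independent, while $\omega=\omega_vv$ would give $(I-P\omega_v)v=0$, then $v=0$, then $\omega=0$.

Keep this $e$, and consider

$$\mathcal E=\{(\zeta,P):\ \zeta\notin\Sigma,\ P\omega(\zeta)=v\}.$$

This is an affine bundle over the complement of $\Sigma$, so it is a connected analytic manifold by Assumption 2(iii). Each element specifies an affine function $\bar q$ through $\zeta$ with derivative $P$. By implicit differentiation, the vectors (7) at the base point are analytic functions on $\mathcal E$ divided by powers of $\det(I-P\omega_v)$. Since independence holds somewhere, it holds almost everywhere.

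By Lemma 1, the open subset $\{\zeta\in\mathcal N,\ P\in\mathcal P(\zeta)\}$ of $\mathcal E$ has a nonempty fiber over almost every $z\in\mathcal R$. Fubini's theorem completes the proof. ∎

From now on, reference patches are those of Lemma 2. By (6), the values of $c$ span $\mathbb R^d$ on every interval. We modify a reference patch by specifying a family of solutions.

**Definition 2.** Let $J=[\tau_0,\tau_1]$ and let $Q\subset\mathbb R^d$ be compact. A *channel* over $J$ with label set $Q$ is a smooth family $(x,\xi)(\tau,p)$ of solutions of (4), defined for $p$ near $Q$, with the following properties. We have $x(\tau_0,p)=p$, and $\xi=0$ near both ends of $J$. Each map $x(\tau,\cdot)$ is injective on $Q$, and

$$\det x_p>0,\qquad\det(x_p-F_{\xi'}\xi_p)>0.\tag{8}$$

Its *exit map* is $x(\tau_1,\cdot)$. Channels of the linear model are defined in the same way.

Channels can be concatenated when the exit set of one lies in the label set of the next. Moreover, **every channel defines a patch near the set it sweeps out**, equal to the reference patch near its ends.

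To see this, use injectivity and $\det x_p>0$ to write $\xi=\varphi(\tau,x)$, and set $\psi_1=\bar q+e\varphi$, $\psi_2=v$. The equation in (3) holds because the curves are trajectories, and

$$\Delta=\det(I-D\bar q\,\omega_v)\,(1-D\varphi\,\Omega_{\dot\xi}).$$

Differentiate the identity $\dot\xi-D\varphi\,\Omega=\Omega^\tau(\xi'-\varphi_\tau-\varphi_xF)$ with respect to $\dot\xi$, at a point where both sides vanish. Since $\Omega^\tau$ and $\partial\xi'/\partial\dot\xi$ are near $1$, the last factor of $\Delta$ has the sign of $1-\varphi_xF_{\xi'}$. This is the ratio of the two determinants in (8), so $\sigma\Delta>0$.

### C. Compressing a Box to Finitely Many Points

In the next two lemmas we work along a fixed line $x=x_0$, translated to $x=0$. The first flattens one direction, with bounds independent of the amount of compression.

**Lemma 3.** *Let $\lambda$ be a covector with $\lambda c<0<\lambda b$ on $J$. Let $h\ge0$ be a nonzero smooth function supported in the interior of $J$, and let $S$ be a hypersurface through $0$ tangent to $\ker\lambda$. There are channels on a fixed ball about $0$, indexed by $\kappa\in(0,1]$, such that $|x|\le C|p|$ with $C$ independent of $\kappa$. As $\kappa\to0$, their exit maps converge uniformly to a submersion $R$ into $S$, with $R(0)=0$ and $\ker DR(0)=\mathbb R\int_Jch$.*

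*Proof.* Choose a local diffeomorphism $\Theta(s,r)$, with $(s,r)\in\mathbb R\times\mathbb R^{d-1}$, such that $\Theta(0,0)=0$ and $\Theta(0,\cdot)$ parametrizes $S$. Arrange that $\det D\Theta>0$ and that $\lambda$ is the first row of $D\Theta(0)^{-1}$.

Let $Y(\tau;\alpha,x_1)$ solve (4) with $\xi=\alpha h$ and *terminal* value $x_1$. Consider, for $\kappa\in[0,1]$, the family

$$x=Y(\tau;\alpha,\Theta(\kappa\alpha,r)).$$

Put $M=Y_{x_1}D\Theta$, let $\ell$ be the first row of $M^{-1}$, and put $W=Y_\alpha-F_{\xi'}h$. The variational equation gives

$$(\ell W)'=\ell\hat c\,h,\qquad W(\tau_1)=0,\qquad\hat c=F_\xi+F_xF_{\xi'}-(F_{\xi'})'.$$

For small $(\alpha,r)$, the quantities $\ell,\hat c,F_{\xi'}$ are close to $\lambda,c,b$, uniformly in $\tau$ and $\kappa$. Hence $\ell F_{\xi'}>0$ and $\ell W\ge0$, with $\ell W>0$ at $\tau_0$. With respect to the parameters $(\alpha,r)$, the determinants (8) are

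$$\det M\,(\kappa+\ell W+\ell F_{\xi'}h)\qquad\text{and}\qquad\det M\,(\kappa+\ell W).$$

Both are positive for $\kappa>0$.

For injectivity, write $\Theta^{-1}(x)=(\tilde s,\tilde r)$. Since $\tilde r=r$ when $\alpha=0$, the pair $(\alpha,\tilde r)$ gives coordinates on a neighborhood whose size is independent of $\tau$ and $\kappa$. In these coordinates, positivity of the first determinant says that $\tilde s$ increases strictly with $\alpha$.

At $\tau_0$, the map $(\alpha,r)\mapsto x$ is a diffeomorphism near $0$, uniformly for $\kappa\in[0,1]$. Relabel the family by this initial value. The exit points $\Theta(\kappa\alpha,r)$ then converge as claimed, and $\ker DR(0)$ is spanned by $Y_\alpha(\tau_0)=-\int_Jch$. ∎

Since $b$ and $c$ are independent, a suitable $\lambda$ exists on every sufficiently short interval. To lower the dimension repeatedly, we must align the current image with the fibers of the next map $R$. In codimension at least two this is always possible.

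**Lemma 4.** *Let $S,S'$ be $j$-dimensional submanifolds through $0$, with $1\le j\le d-2$. Over any interval $J$ there is a channel on a ball about $0$, with $x(\tau,0)=0$, whose exit map carries $S$ into $S'$.*

*Proof.* We first find a smooth row vector $K(\tau)$, supported in the interior of $J$, with $1+Kb>0$, such that the transition matrix $\Phi$ of $w'=cKw$ maps $T_0S$ to $T_0S'$.

Divide $J$ into thirds. On the middle third, choose a compactly supported row vector $\Xi$ so that a solution of $W'=c\,\Xi$ joins a $d\times j$ basis matrix of $T_0S$ to one of $T_0S'$.

For almost every constant matrix $E$, the matrix $[W+E,\ b]$ has rank $j+1$ at all times. Indeed, failure means $(W(\tau)+E)\theta=sb(\tau)$ for some $\tau$, some scalar $s$, and some unit vector $\theta$. Such $E$ are parametrized by a manifold of dimension

$$1+1+(j-1)+d(j-1)\le dj-1 .$$

Choose a small $E$ outside this set. Using the Moore–Penrose inverse, put $K=[\Xi,\ 0]\,[W+E,\ b]^\dagger$. Then $Kb=0$ and $(W+E)'=cK(W+E)$.

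On each outer third, small $K$ realize all transition matrices near $I$, because the derivative $K\mapsto\int cK$ is surjective. We use these thirds to correct the two errors $E$ at the ends.

Now choose a local diffeomorphism $G$ that fixes $0$, carries $S$ into $S'$, and has $DG(0)=\Phi(\tau_1)$. Choose a compactly supported row vector $\beta$ with $\int c\beta=I$, and set

$$\xi=K\Phi p+\beta\,\mu(p).$$

The implicit function theorem gives $\mu(p)=O(|p|^2)$ for which the exit map of (4) equals $G$. At $p=0$ the determinants (8) are $(1+Kb)\det\Phi$ and $\det\Phi$. The family is therefore a channel on a small ball. ∎

Together, these lemmas compress a fixed ball as much as desired.

**Lemma 5.** *For every $x_0$ and $J$ there is an integer $N\geq1$ with the following property. For all $0<r\le1/N$ and $r'>0$, some channel over $J$ with label set $\overline{\mathbb B}(x_0,r)$ stays in $\mathbb B(x_0,Nr)$ and exits in $\mathbb B(x_0,r')$.*

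*Proof.* Take $x_0=0$. Since $d\ge3$, there are interior times $\tau_a<\tau_b$ with $b(\tau_a),c(\tau_a),c(\tau_b)$ independent. Apply Lemma 3 on a short interval about $\tau_b$, obtaining $R_2$. If the interval is short enough, a vector $\nu$ spanning $\ker DR_2(0)$ is independent of $b(\tau_a),c(\tau_a)$.

Choose $\lambda$ with $\lambda\nu=0$ and $\lambda c(\tau_a)<0<\lambda b(\tau_a)$. There is a hypersurface $S_1$, tangent to $\ker\lambda$, that is locally a union of fibers of $R_2$. Lemma 3 near $\tau_a$ gives a map $R_1$ into $S_1$. The image of $R_2R_1$ then lies in a submanifold of dimension $d-2$.

Suppose the current image lies in a submanifold of dimension $j$, with $1\le j\le d-2$. Choose a map $R$ from Lemma 3 on a later interval. Before that interval, use Lemma 4 to carry the submanifold into a $j$-dimensional union of fibers of $R$. Applying $R$ lowers the dimension to $j-1$. After finitely many steps the composition is identically zero near $0$.

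Replace each limiting map by its channel with parameter $\kappa$, and set $\xi=0$ between the intervals. The concatenation satisfies $|x|\le C|p|$ on a fixed ball, uniformly in $\kappa$. Its exit map tends uniformly to zero. ∎

The channels of Lemma 5 may widen by the factor $N$ before they contract, so neighboring ones could collide. We make room by first gathering most of the volume into widely separated clusters.

**Lemma 6.** *Fix $x_0$, $J$, $\varepsilon>0$ and $L\ge1$. The linear model (5) has a channel that stays in the unit ball $\mathbb B$ and has $|Q|>(1-\varepsilon)|\mathbb B|$. Its exit set is covered by finitely many balls $\mathbb B(p_i,\rho)$ for which the balls $\mathbb B(p_i,L\rho)$ are disjoint subsets of $\mathbb B$.*

*Proof.* *Step 1: a covector.* There are interior times $\tau_a<\tau_b$ and a unit covector $\lambda$ with

$$\lambda b(\tau_a)=0,\qquad\lambda c(\tau_a)\ne0,\qquad\lambda b\ge0\ \text{ and }\ \lambda c>0\ \text{ near }\tau_b .$$

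If $b$ stays on one line during the first half of $J$, choose $\lambda$ annihilating that line and two nearby times at which $\lambda c>0$.

Otherwise, two values of $b$ in the first half span a plane. Choose a later $\tau_b$ with $c(\tau_b)$ outside that plane. One of the two values, say $b(\tau_a)$, is then independent of $b(\tau_b),c(\tau_b)$. Choose $\lambda$ vanishing on the first of these vectors and positive on the other two. By (6), a small perturbation keeping $\lambda b(\tau_a)=0$ gives $\lambda c(\tau_a)\ne0$.

*Step 2: flattening slabs.* We work first on all of $\mathbb R^d$. Fix a small $\theta>0$, and let $\kappa\in(0,1)$ be chosen in Step 3. We have $\lambda b=O(|\tau-\tau_a|)$, and $1/|\tau-\tau_a|$ is not integrable. So there is a smooth $g$, supported near $\tau_a$, with

$$|g\,\lambda b|\le\theta,\qquad\int g\,\lambda c=\log(1/\kappa).$$

Put $\phi(\tau)=\exp(-\int_{\tau_0}^\tau g\,\lambda c)$. On each slab $|\lambda p-k|\le(1-\theta)/2$, $k\in\mathbb Z$, use $\xi=-(\lambda p-k)g\phi$. By (5),

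$$\lambda x-k=(\lambda p-k)\,\phi\,(1-g\,\lambda b),\qquad\det x_p=\phi\,(1-g\,\lambda b),\qquad\det w_p=\phi .$$

Thus (8) holds, the map is affine on each slab, and the slabs stay disjoint. They end with their thickness multiplied by $\kappa$.

*Step 3: separating tiles.* Fix an integer $n\ge2L\sqrt d$. Take a bump function $g_1\ge0$, positive exactly on a short open interval about $\tau_b$. The input $\xi=g_1$ translates every point by

$$D(\tau)=\int_{\tau_0}^\tau cg_1+bg_1 .$$

At each time, either $D=0$ or $\lambda D>0$. Scale $g_1$ so that $n^{d-1}\lambda D<1/2$ throughout, and put $l=\lambda D(\tau_1)/n$.

Tile each hyperplane $\lambda x=k$ by a copy of the same grid of cubes of side $l$, and shrink each cube about its center by the factor $1-\theta$. Color the tiles with $\chi\in\{0,\dots,n^{d-1}-1\}$ according to their grid indices modulo $n$. Move tiles of color $\chi$ with the input $\chi g_1$.

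The tiles remain disjoint, because tiles of different colors lie in different hyperplanes whenever $D\ne0$. At the exit, any two centers are at least $nl$ apart.

By periodicity and compactness of $J$, the distance between tiles has a positive lower bound. Choose $\kappa<l$ so small that the tiles remain disjoint when thickened to the width of the flattened slabs. Each thickened tile then exits in the ball of radius $\rho=\sqrt d\,l$ about its center, and the balls of radius $L\rho$ are disjoint.

*Step 4: rescaling.* The points that Step 2 sends into thickened tiles form a periodic set of density $(1-\theta)^d$, and all displacements are bounded. By linearity we may scale the whole construction down. Do so, and keep only the tiles whose labels lie in $(1-\theta)\mathbb B$. At a small enough scale, all trajectories and enlarged balls lie in $\mathbb B$, and $|Q|/|\mathbb B|$ is close to $(1-\theta)^{2d}$. Taking $\theta$ small proves the lemma. ∎

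We now combine clustering with compression. A *box* is a set $[0,T]\times\overline Y$ in the flow coordinates of a reference patch, where $Y$ is an open cube.

**Lemma 7.** *For every box and $\varepsilon\in(0,1)$ there are times $T_j\uparrow T$, a compact set $Q\subset Y$ with $|Q|>(1-\varepsilon)|Y|$, and a family of solutions on $[0,T)$, labelled by $Q$ and staying in the box, such that:*

1. *the family is a channel over each $[0,T_j]$, and $\xi=0$ on $[0,(1-\varepsilon)T]$;*
2. *as $\tau\to T$, the map $x(\tau,\cdot)$ converges uniformly to a map taking finitely many values in $Y$.*

*Proof.* Choose $(1-\varepsilon)T=T_0<T_1<\cdots$ tending to $T$. Let $G_N\subset Y$ be the set of points at which Lemma 5 holds on $[T_1,T_2]$ with constant $N$. These sets cover $Y$. By Lebesgue's density theorem, almost every $x_0\in Y$ is a density point of some $\overline{G_N}$.

At such a point, apply Lemma 6 on $[T_0,T_1]$ with $\varepsilon/2$ and $L=2N+1$. Use the resulting inputs, multiplied by $\delta$, in (4) with initial points $x_0+\delta p$. As $\delta\to0$, the rescaled solutions $(x-x_0)/\delta$ converge in $C^1$ to those of the linear model. For all small $\delta$ we therefore obtain a channel of (4) inside $\mathbb B(x_0,\delta)$, with exit set in the balls $\mathbb B(x_0+\delta p_i,\delta\rho)$.

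For small $\delta$, the density property ensures that each of these balls contains a point $x_i\in G_N$. Apply Lemma 5 at each $x_i$ on $[T_1,T_2]$, with $r=2\delta\rho\le1/N$. The resulting channels stay in the disjoint balls $\mathbb B(x_0+\delta p_i,L\delta\rho)$.

Apply Lemma 5 again at $x_i$ on $[T_j,T_{j+1}]$, for $j=2,3,\dots$. Choose each exit radius so small that the next channel exists and stays within $2^{-j}\delta\rho$ of $x_i$. This gives uniform convergence to the $x_i$.

Finally, Vitali's covering theorem supplies finitely many disjoint balls $\mathbb B(x_0,\delta)\subset Y$ of this kind that fill more than a fraction $1-\varepsilon/2$ of $Y$. Take the union of their families. ∎

We call the limiting points $(T,x_i)$ the *tips* of the box.

### D. Connecting Finitely Many Points to the Origin

The state of the reference patch above a tip lies in $\mathcal N\setminus\Sigma$. The next lemma connects all these states to the local ZDP by a single patch.

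**Lemma 8.** *Let $z^1,\dots,z^k$ be distinct nonzero points. Suppose a patch is given near each $z^i$, whose state $\zeta^i$ above $z^i$ lies in $\mathcal N\setminus\Sigma$. Then there is a patch, agreeing with the given ones near the $z^i$ and with $\psi^0$ near $0$, under which the forward orbits of the $z^i$ are pairwise disjoint and tend to $0$.*

*Proof.* Choose distinct points $z_*^i$ on a small level set of a quadratic Lyapunov function for $\psi^0$, in directions for which $DX(0)z_*^i$ is not parallel to $B_2e_0$. For a small enough level, the states $\zeta_*^i$ above them are reachable from $0$ and lie outside $\Sigma$, by the argument in Lemma 2. Their orbits in $Z$, which we call *tails*, are disjoint and miss all the $z^j$. We construct trajectories from $\zeta^i$ to $\zeta_*^i$ one at a time.

*Step 1: an analytic trajectory.* Steer $\zeta^i$ to $0$, rest there for a while, and steer to $\zeta_*^i$, in total time $T$. Because of the resting interval, the endpoint map on $L^1$ inputs is a submersion at this input. Approximate the input by a polynomial, and correct the endpoint by a small polynomial perturbation. We obtain an analytic trajectory with the same ends, at which the endpoint map is still a submersion.

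Its linearization is controllable on every subinterval. Otherwise a nonzero adjoint solution would annihilate the input directions on a subinterval. By analyticity it would do so on $[0,T]$, contradicting the submersion property.

*Step 2: general position.* Put $I_\delta=[\delta,T-\delta]$. For $t\in I_\delta$, a variation of the input can produce any first-order displacement at time $t$ and none outside $(t-\delta,t+\delta)$. By compactness and density of polynomials, there is a finite-dimensional manifold of small polynomial perturbations, preserving both ends, on which the following maps are submersions:

- $\zeta(t)$, for $t\in I_\delta$;
- $z(t)-z(t')$, for $t\in I_\delta$, $t'\in[0,T]$ and $|t-t'|\ge\delta$.

First take $\delta$ so small that the trajectory misses $\Sigma$ on $[0,\delta]\cup[T-\delta,T]$. By general position and Assumption 2(iii), we can perturb it to miss $\Sigma$ altogether. Then $\dot z\ne0$, so $z(t)$ followed by its tail is a $C^1$ immersed curve.

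Let $\Gamma'$ be the compact set consisting of $0$, all tails, the arcs already constructed, and the points $z^j$ with $j\ne i$. Repeat the perturbation with a new, smaller $\delta$. For nearby trajectories, local injectivity and distinctness of the ends exclude self-intersections with $|t-t'|<\delta$ or with both times outside $I_\delta$. They also exclude meetings with $\Gamma'$ outside $I_\delta$, except at the junction $t=T$. Since $n_z\ge3$, general position removes all remaining intersections.

We now have an embedded arc that meets $\Gamma'$ only at its junction and whose lift misses $\Sigma$. These properties persist under uniformly small changes of the state trajectory with fixed ends, since such changes are $C^1$-small in $z$. We may therefore alter the input on very short end intervals, and correct the endpoint by a small interior perturbation. In this way the trajectory becomes a smooth one that follows the given patch near $t=0$ and $\psi^0$ near $t=T$.

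*Step 3: extension.* By Lemma 1, the sets $\mathcal P(\zeta(t))$ are nonempty connected slices of an open subset of an affine bundle over $[0,T]$. Two local sections can be joined by quickly traversing a path in a common slice. Hence there is a smooth section $P(t)\in\mathcal P(\zeta(t))$ that equals, near each end, the derivative $D\psi_1$ of the patch given there.

In a tubular neighborhood of the arc, define

$$\psi_1(z(t)+\nu)=q(t)+P(t)\nu,\qquad\nu\perp\dot z(t).$$

Since $P\dot z=\dot q$, its derivative along the arc is $P$. Blend it with the given functions near the ends by a partition of unity. This leaves its value and derivative along the arc unchanged.

The implicit function theorem now solves (3) for $\psi_2$ near the arc, with $\psi_2=v$ on the arc. By uniqueness, $\psi_2$ agrees with the given functions near the ends. Gluing these patches to $\psi^0$ near the tails and the origin proves the lemma. ∎

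### E. Existence on Nearly Maximal Domains

We can now prove the main result.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $\mu$ be a probability measure on $Z$ with a density, and let $\varepsilon>0$. Then (1) has a regular ZDP whose domain $U\subset\mathcal R$ satisfies*

$$\mu(\mathcal R\setminus U)<\varepsilon .$$

*In particular, $y=\eta_1-\psi_1(z)$ has relative degree $(\gamma,\dots,\gamma)$ along the entire graph. Input-output linearization with Hurwitz error dynamics makes the origin locally exponentially stable, with a region of attraction containing a neighborhood of that graph.*

*Proof.* The flow charts from Lemma 2 cover almost all of $\mathcal R$. Using fine grids in finitely many of them, choose disjoint boxes that do not contain $0$ and cover $\mathcal R$ up to $\mu$-measure less than $\varepsilon/2$.

Apply Lemma 7 to each box with a small parameter $\varepsilon'$. Apply Lemma 8 to all the tips, with their reference patches. Call the resulting patch $\psi^\Gamma$, and let $\Gamma$ be the compact set consisting of the origin and the orbits of the tips.

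*Removing crossings.* In each box, the labels whose paths on $[0,T)$ meet $\Gamma$ form a null set. Indeed, over $[0,T_j]$ the label is a smooth function of the point in $Z$, and it maps the curves of $\Gamma$ to null subsets of $\mathbb R^d$. Replace $Q$ by a compact subset that avoids these labels and still has measure greater than $(1-\varepsilon')|Y|$.

Let $H$ be the union of the remaining paths and all the tips. It is compact, and $H\cap\Gamma$ consists of the tips.

*Stopping the compression.* Follow each family until $T_j$, and then continue with $\xi=0$ until $T$. This gives a channel in each box. Let $H_j$ be the set these channels sweep out, and let $D_j$ be the union of their exit sets. As $j\to\infty$, the sets $H_j$ lie in shrinking neighborhoods of $H$, and the sets $D_j$ shrink to the tips.

By continuous dependence and stability of the origin, the $\psi^\Gamma$-orbits from $D_j$ exist and tend to $0$ for large $j$. They approach the orbits of the tips uniformly on $[0,\infty)$. Let $\Gamma_j$ be the compact set formed by these orbits and the origin.

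We claim that $H_j\cap\Gamma_j=D_j$ for large $j$. Otherwise, along a subsequence, an orbit starting in $D_j$ near a fixed tip would meet $H_j$ at a time $s_j>0$. Every limit of the meeting points lies in $H\cap\Gamma$, and so is a tip. The orbits of the tips are disjoint, injective and tend to $0$, so $s_j\to0$. But near the tip, $\psi^\Gamma$ is the reference patch. The meeting point therefore has $\tau=T+s_j>T$ and lies in no box, a contradiction.

*Gluing.* Fix a large $j$. The patch defined by the channels near $H_j$ and the patch $\psi^\Gamma$ near $\Gamma_j$ agree near $D_j$, where both equal a reference patch. They glue to a patch that agrees with $\psi^0$ near $0$. Every orbit starting in $H_j$ reaches $D_j$ and then tends to $0$. We obtain a regular ZDP with $U\supset H_j$.

In each box, $H_j$ contains $[0,(1-\varepsilon')T]\times Q$. By absolute continuity of $\mu$, the part of the boxes outside $U$ has $\mu$-measure less than $\varepsilon/2$ when $\varepsilon'$ is small. The closed-loop statements follow from regularity, as explained in Section II. ∎

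Thus the supremum of $\mu(U)$ over regular ZDPs equals $\mu(\mathcal R)$, the bound imposed by open-loop controllability.

## IV. Sharpness and an Application

### A. Obstructions to Larger Domains

The supremum need not be attained, and the condition on $\Sigma$ cannot be omitted.

**Proposition 1.** *There are systems with $m=1$, $\gamma=2$ and $n_z=4$ of each of the following kinds.*

*(a) Assumption 2 holds, but every ZDP domain misses a nonempty open subset of $\mathcal R$.*

*(b) Assumption 2(i)–(ii) holds, but one nonempty open subset of $\mathcal R$ is missed by all regular ZDPs.*

*Proof.* (a) Put $\beta(q)=-(\tanh q,\,q,\,0,\,0)$ and $w=z-\beta(q)$. Take $\omega=f(q,w)+\beta'(q)v$, so that $\dot w=f(q,w)$. We require $f(0,0)=0$ and the following.

1. $2f_2>f_1$ on $\{w_1\ge1\}$.
2. $f_1>0$ on $\{w_1\ge1,\ w_2\le w_1\}$ and on $\{w_1=1,\ w_2|z|\ge1\}$.
3. $w^\top f(0,w)<0$ for $w\ne0$ with $w_1\le\frac12$, and $f_1(0,w)<0$ for $w_1=\frac12$.
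4. For each integer $k\ge3$, the solution of $\dot w=f(k,w)$ from $(k-1,k,0,0)$ enters $\{w_1<\frac12\}$.

A partition of unity gives a smooth example, using three prescriptions:

- Near $\{q=0,\ w_1\le\frac12\}$, use $-\operatorname{diag}(1,2,3,4)\,w+(1,1,1,1)q$.
- Near the segments $\{q=k,\ w=(s,k,0,0),\ 0\le s\le k-1\}$, use $(-1,0,0,0)$.
- Elsewhere, use $(1,1,0,0)$.

The segments avoid the closed sets in condition 2, since $k(1-\tanh k)<1$. The linearization is controllable, and $\bar B=(1,1,1,1)$ is independent of $B_2=\beta'(0)$.

The segments form a locally finite family. So all these properties persist under perturbations that keep $f(0,0)=0$ and are small in the strong $C^1$ topology. By transversality, we may also assume that $0$ is a regular value of $(f_1-f_2\operatorname{sech}^2q,\ f_3,\ f_4)$. This already holds near the origin, is another open condition, and makes $\Sigma$ a submanifold of codimension three.

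Real analytic maps are dense in the strong $C^1$ topology [14]. Write $f=qf^0+\sum_iw_if^i$ with smooth coefficients, and approximate each coefficient. This yields an analytic system satisfying conditions 1–4 and Assumption 2.

Starting as in condition 4, hold $q=k$ until $w_1<\frac12$, and then move $q$ quickly to $0$. By condition 3, the state tends to the origin. Hence $\mathcal R$ contains points with arbitrarily large $z_1$.

Now suppose a ZDP domain contains a point with $z_1>M+1$, where $M>1$. Along its orbit, $w_1$ starts above $M$ and tends to $0$. When $w_1$ first equals $M$, condition 2 gives $w_2>M$. When $w_1$ first equals $1$, condition 1 gives $w_2>M/2$, and condition 2 then gives $|z|<2/M$. At that time,

$$1=w_1=z_1+\tanh\psi_1(z).$$

Since $\psi_1$ is continuous and $\psi_1(0)=0$, this is impossible for large $M$. The domain therefore misses the nonempty open set $\mathcal R\cap\{z_1>M+1\}$.

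(b) Take $\dot z_i=z_{i+1}$ for $i\le3$ and $\dot z_4=z_1+(1-z_1)v$. Here $A$ is a cyclic permutation matrix with $\det A=-1$, and Assumption 2(i)–(ii) holds. Any ZDP satisfies $(I-B_2D\psi_1(0))DX(0)=A$. A Hurwitz $4\times4$ matrix has positive determinant, so $\Delta(0)<0$. But $\Delta=1$ where $z_1=1$. ZDP domains are connected, so every regular one lies in $\{z_1<1\}$.

On the other hand, choose a smooth $z_1(t)$ that equals $2e^{-t}$ for $t\le1$, is less than $1$ for $t\ge1$, and vanishes for $t\ge2$. It is generated by $v=0$ for $t\le1$ and $v=(z_1^{(4)}-z_1)/(1-z_1)$ afterward, with $q(t)=-\int_t^\infty v$. Thus the open set $\mathcal R\cap\{z_1>1\}$ is nonempty. ∎

### B. Application to a Cart with Several Poles

Consider a cart carrying $k\ge2$ separate poles of distinct lengths $1/\alpha_i$, with unit gravity and the cart acceleration as input. Measure the angles from the upright position and regard them as real numbers. The equations are

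$$\ddot q=u,\qquad\ddot\theta_i=\alpha_i(\sin\theta_i-u\cos\theta_i).$$

With $p_i=\dot\theta_i+\alpha_iv\cos\theta_i$ and $z=(\theta,p)$, they take the form (2):

$$\dot\theta_i=p_i-\alpha_iv\cos\theta_i,\qquad\dot p_i=\alpha_i\sin\theta_i\,(1-v\dot\theta_i).$$

Here $n_z=2k\ge4$. The $i$th blocks of $B_2$ and $\bar B$ are $(-\alpha_i,0)$ and $(0,-\alpha_i^2)$, so these vectors are independent. Each block of $(A,\bar B)$ is controllable, and the eigenvalues $\pm\sqrt{\alpha_i}$ are distinct. Hence Assumption 2(i)–(ii) holds.

The minor of $[\omega,\ \omega_v]$ belonging to pole $i$ is

$$\alpha_i\sin\theta_i\,(\alpha_i\cos\theta_i-\dot\theta_i^2).$$

It vanishes on a union of curves in the $(\theta_i,\dot\theta_i)$-plane. On $\Sigma$, the minors for $i=1$ and $i=2$ both vanish. Since $(q,v,\theta,\dot\theta)$ are global coordinates, Assumption 2(iii) follows.

Theorem 2 therefore applies. Its conclusion reaches well beyond the upright position, because $\mathcal R$ contains states with any prescribed angles in $(-2\pi,2\pi)$. To see this, hold the cart at rest at the origin and place each pole on a separatrix tending to $\theta_i=0$.

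## V. Conclusion

Under Assumptions 1 and 2, regular ZDPs cover the projection of the null-controllable set up to arbitrarily small probability, and a positive loss can be unavoidable. Near the origin, stabilizability of the linearization is necessary and sufficient for a stabilizing ZDP.

Theorem 2 is an existence result. It gives no bound on the derivatives of the policy, and no lower bound on the thickness of the region of attraction around its graph. Obtaining such bounds remains open, as does the case $n_z\le3$, which includes the cart with a single pole.

## References

[1] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.

[2] A. Saraf, "Design of stabilizing and locally-robust nonlinear controllers for a class of nonlinear systems," *ICAS Congress*, 2002.

[3] E. R. Westervelt, J. W. Grizzle, and D. E. Koditschek, "Hybrid zero dynamics of planar biped walkers," *IEEE Trans. Automat. Control*, vol. 48, 2003.

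[4] X. Da and J. Grizzle, "Combining trajectory optimization, supervised machine learning, and model structure for mitigating the curse of dimensionality in the control of bipedal robots," arXiv:1711.02223.

[5] W. Compton, I. D. Jimenez Rodriguez, N. Csomay-Shanklin, Y. Yue, and A. D. Ames, "Constructive nonlinear control of underactuated systems via zero dynamics policies," arXiv:2408.14749.

[6] N. Csomay-Shanklin, W. D. Compton, I. D. Jimenez Rodriguez, E. R. Ambrose, Y. Yue, and A. D. Ames, "Robust agility via learned zero dynamics policies," arXiv:2409.06125.

[7] E. D. Sontag, "Stability and stabilization: Discontinuities and the effect of disturbances," arXiv:math/9902026.

[8] L. Rifford, "Stratified semiconcave control-Lyapunov functions and the stabilization problem," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 22, pp. 343–384, 2005.

[9] D. Ruiz-Balet and E. Zuazua, "Neural ODE control for classification, approximation and transport," arXiv:2104.05278.

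[10] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robotics Research*, vol. 18, 1999.

[11] J.-M. Coron, "On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law," *SIAM J. Control Optim.*, vol. 33, 1995.

[12] M. Heymann, "Comments on pole assignment in multi-input controllable linear systems," *IEEE Trans. Automat. Control*, vol. 13, 1968.

[13] M. W. Hirsch, *Differential Topology*. Springer, 1976.

[14] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, vol. 36, 1934.
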